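# Testing Collections of Distributions with Multiplicative Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract:** A collection of $m$ distributions over $[n]$ is *$\eta$-equivalent* if each distribution agrees with their average on every element, up to a factor of $1\pm\eta$. Levi, Ron and Rubinfeld showed how to distinguish such collections from those that are $\varepsilon$-far from being identical using $\tilde O(\sqrt{mn}+n)$ samples, when $\varepsilon$ is constant and $\eta$ is a small constant fraction of $\varepsilon$. Without tolerance, the additive $n$ is known to be unnecessary.

We prove that with tolerance it is necessary, up to a logarithm. For constants $0<\eta<\varepsilon\le 1/2000$, the sample complexity in the uniform sampling model is $\Theta(\sqrt{mn}+n/\log(2+n/m))$. More generally, for $\varepsilon\le1/2000$ and $\eta\le(1-\Omega(1))\varepsilon$, we determine the complexity in all four parameters up to a constant factor. We do the same for unknown weights and, when $\eta\le\varepsilon/2$, for the query model.

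We also consider detecting small violations of $\eta$-equivalence itself. For constant $\eta\le1/2$, a constant amount of violation and $m\ge n$, the exponent of $mn$ passes through the values $3/4,5/6,7/8,\ldots$ as the violation shrinks. We find the exact thresholds between these values.

**Key words and phrases:** property testing, distributions, tolerance, independence

## 1 Introduction

A tester for a property of distributions receives samples, and must decide whether their source has the property or is far from having it. Many properties can be tested with far fewer samples than there are elements in the domain. Data seldom satisfies a hypothesis exactly, however, so one would like the tester also to accept sources that nearly have the property. If "nearly" refers to the $\ell_1$ distance, this can raise the complexity to almost linear in the size of the domain [18, 17, 5].

A more modest request is to tolerate a small *relative* error in every probability. When testing identity to a known distribution, this costs only a constant factor [1]. In this work we ask what it costs when several unknown distributions are compared with one another.

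The question arises from the work of Levi, Ron and Rubinfeld [13], who gave two algorithms for testing whether $m$ distributions over $[n]$ are all the same. For a constant distance parameter, the algorithms use $\tilde O(n^{2/3}m^{1/3}+m)$ and $\tilde O(\sqrt{mn}+n)$ samples. Only the second is shown to tolerate constant relative errors [13, Theorem 6.11]. It begins by learning the average of the distributions, which accounts for the additive $n$. Diakonikolas and Kane [10] later found the optimal bound without tolerance, and it has no such term. We show that the additive term of the tolerant tester can be reduced by a factor of order $\log(2+n/m)$, and no further.

### 1.1 Our contributions

#### 1.1.1 The problem

Let $\mathcal D=(D_1,\ldots,D_m)$ be a list of distributions over $[n]$ with average $\overline D$. We call $\mathcal D$ *$\eta$-equivalent* if
$$|D_i(j)-\overline D(j)|\le\eta\,\overline D(j)\qquad\text{for all } i,j .$$
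An *$(\eta,\varepsilon)$-tester* must accept $\eta$-equivalent lists, and must reject lists that are $\varepsilon$-far from every list of identical distributions. We work in the sampling and query models of [13], which are recalled in Section 2.

The definition in [13] relaxes the condition above for probabilities below a cutoff. Every $\eta$-equivalent list satisfies the relaxed condition, so our lower bounds hold for every cutoff. Our upper bounds are stated without a cutoff.

#### 1.1.2 Tolerant testing of equivalence

Define
$$S(m,n)=\frac{\sqrt{mn}}{\varepsilon^2}+\frac{m^{1/3}n^{2/3}}{\varepsilon^{4/3}}+\frac{\eta^2n}{\varepsilon^2\ln(2+\rho)},\qquad\text{where }\rho=\frac{\eta^6n}{\varepsilon^2m}. \tag{1.1}$$

**Theorem 1.1.** *Fix $\gamma\in(0,1)$. Let $m,n\ge2$, $0<\varepsilon\le1/2000$ and $0\le\eta\le(1-\gamma)\varepsilon$. Up to factors that depend only on $\gamma$, the complexity of $(\eta,\varepsilon)$-testing is*

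1. *$S(m,n)$ in the uniform sampling model, and in the known-weights model for the worst weights;*
2. *$S(m,n)+S(n,m)$ in the unknown-weights model;*
3. *$S(2,n)$ in the query model, provided that $\eta\le\varepsilon/2$.*

The first two terms of (1.1) are the bound of [10] for $\eta=0$. Our contribution is the third term, in both directions. The ratio $\eta/\varepsilon$ cannot in general exceed 1, since for even $m$ a list can then be both $\eta$-equivalent and $\varepsilon$-far.

**The lower bound** We imitate light elements on which the distributions differ substantially by heavier elements on which they differ only slightly. The imitation matches joint moments of weight and deviation, and it rests on an inequality for polynomials in two variables.

**The algorithms** We reweight a collision statistic so that it treats elements whose expected count is as small as $1/\ln(2+\rho)$ almost as if their probabilities were known.

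#### 1.1.3 Testing $\eta$-equivalence itself

To go beyond $\eta<\varepsilon$, we must change the requirement for rejection. The natural choice is to reject when the *violation*
$$V_\eta(\mathcal D)=\frac1m\sum_{i,j}\big(|D_i(j)-\overline D(j)|-\eta\overline D(j)\big)_+$$
exceeds $\varepsilon$. For $\eta\le1$, the violation is within a constant factor of the distance to $\eta$-equivalence (Lemma 5.3). Let $T_k$ be the Chebyshev polynomial of degree $k$, and set
$$\beta_k=\max_{y\ge1}\frac{y-1}{T_k(y)^2}.$$
This sequence is strictly decreasing, with $\beta_1=1/4$ and $\beta_k=\Theta(k^{-2})$.

**Theorem 1.2.** *Fix an integer $k\ge2$ and constants $0<\eta\le1/2$ and $\varepsilon$ with $\beta_k<\varepsilon/\eta<\beta_{k-1}$. Let $n\ge2$ and let $m$ be sufficiently large. In the uniform sampling model, distinguishing $V_\eta=0$ from $V_\eta>\varepsilon$ requires $\Omega((mn)^{1-1/(2k)})$ samples, and $O((mn)^{1-1/(2k)}+n)$ samples suffice. If $\eta\le1/2000$, then $\Omega(n/\log n)$ samples are also required.*

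The bounds match up to a constant factor when $m\ge n^{1/(2k-1)}$.

#### 1.1.4 Implications of our results

In the range of Theorem 1.1, tolerance multiplies the complexity in the uniform sampling model by $\Theta(1+\rho^{1/3}/\ln(2+\rho))$. It therefore costs only a constant factor exactly when $\eta=O((\varepsilon^2m/n)^{1/6})$.

Already for two distributions, and for small constants $0<\eta<\varepsilon$, accepting all pairs that agree *pointwise* to within $1\pm\eta$ raises the complexity from $\Theta(n^{2/3})$ to $\Theta(n/\log n)$.

Our algorithms in the sampling models accept whenever the root mean square of the relative deviations is at most $\eta$. Hence, in the same range, pointwise tolerance and $\chi^2$ tolerance have the same price.

### 1.2 Other related work

The closest earlier lower bound is due to Daskalakis, Kamath and Wright [7]. They showed that $\Omega(n/\log n)$ samples are needed to test equivalence of two distributions with a suitable constant $\chi^2$ tolerance. That tolerance permits large relative errors on sets of small probability, so their statement does not cover the pointwise problem. Canonne, Jain, Kamath and Li [5] determined the price of $\ell_1$ tolerance for one or two distributions, up to a logarithmic factor.

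Nearly linear lower bounds for other pointwise constraints appear in [2]. Pointwise bounds on ratios also define differential privacy, whose testing is studied in [11]. Further work on collections includes [14, 3, 9, 12].

### 1.3 Open problems and further research

Theorem 1.2 treats $\eta$ and $\varepsilon$ as constants, and it does not determine the complexity at the thresholds $\varepsilon=\beta_k\eta$. It would be interesting to find a single formula that joins the two theorems. One may also ask how the third term of (1.1) depends on an individual weight vector.

### 1.4 Organization

Section 2 fixes the notation. The lower bounds of Theorem 1.1 are proved in Section 3, and the matching algorithms are given in Section 4. Section 5 proves Theorem 1.2.

## 2 Preliminaries

A list $\mathcal D$ comes with a probability vector $w$ of weights, which is uniform unless stated otherwise. Its average is $\overline D=\sum_iw_iD_i$. The distance between two lists is $\sum_iw_i\|D_i-D_i^*\|_1$. We write $\mathcal P^{\rm eq}$ for the lists of identical distributions, and "$\varepsilon$-far" means at distance greater than $\varepsilon$. Algorithms must be correct with probability at least $2/3$.

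**The Query Model** The algorithm chooses $i$, possibly adaptively, and receives a sample of $D_i$.

**The Sampling Model** The algorithm receives independent pairs from $Q(i,j)=w_iD_i(j)$. The weights may be *uniform*, *known* or *unknown*.

Let $R(i,j)=D_i(j)/\overline D(j)$, and let $\Delta_p$ be the $L^p$ norm of $R-1$ under $w\times\overline D$. Pairs of measure zero are ignored. Thus $\eta$-equivalence means $\Delta_\infty\le\eta$, and $\Delta_1\le\Delta_2\le\Delta_\infty$. These quantities do not change when the two coordinates of $Q$ are swapped. By the triangle inequality,
$$\Delta_1/2\le\operatorname{dist}(\mathcal D,\mathcal P^{\rm eq})\le\Delta_1. \tag{2.1}$$

We write $\operatorname{poi}(x)$ for the Poisson distribution with mean $x$, and $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Recall that $H^2(P,P')\le\sum(P-P')^2/(P+P')$. Recall also that the total variation distance between the $h$-fold products of $P$ and $P'$ is at most $\sqrt{hH^2(P,P')}$.

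**Lemma 2.1** (Bernstein; see [8, Chapter 4]). *Let $p$ be a polynomial of degree at most $d$ with $|p|\le1$ on $[a,B]$. If $z\in\mathbb C$ and $t\ge0$ satisfy $|z-a|+|z-B|\le(B-a)\cosh t$, then $|p(z)|\le e^{dt}$.*

In particular, if $|p|\le1$ on $[-\eta,\eta]$ and $\theta\ge\eta>0$, then $|p(\theta)|\le(2\theta/\eta)^d$.

## 3 A lower bound for tolerant testing of equivalence

The main result of this section is the following.

**Theorem 3.1.** *Let $m,n\ge2$, $0<\varepsilon\le1/2000$ and $0\le\eta\le\varepsilon$. In the uniform sampling model, distinguishing $\Delta_\infty\le\eta$ from $\Delta_1>2\varepsilon$ requires $\Omega(S(m,n))$ samples.*

**A high-level discussion** Consider an element with expected count $x$ on which the distributions deviate from their average by factors $1\pm\theta$. It produces an excess of collisions proportional to $x^2\theta^2$, which is $x\theta^2$ per sample. Elements with parameters $(x_0,\varepsilon)$ can therefore be imitated, as far as pairs of samples are concerned, by fewer elements with parameters $(x_0\varepsilon^2/\eta^2,\eta)$.

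Larger groups of samples could expose the imitation. We show that all groups of up to $L$ samples can be handled as long as $x_0\varepsilon^2/\eta^2=O(1/L)$. The remaining discrepancy is hidden by noise from elements on which the distributions agree.

Such noise was used in [4, 18, 13, 10]. The random signs below follow Paninski [16]. The passage from a polynomial inequality to priors, including the division by $x$, follows Wu and Yang [19].

### 3.1 Random lists of distributions

Let $h=\lfloor n/2\rfloor$, and use the domain $[h]\times\{\pm1\}$. If $n$ is odd, the remaining element gets probability zero.

A *pattern* is a random vector $\sigma\in\{-1,0,1\}^m$ defined as follows. For each $t\le m/2$, let $\sigma(2t)=-\sigma(2t-1)$ be an independent uniform sign. If $m$ is odd, let $\sigma(m)=0$. For two independent patterns, the variable $\tau=\langle\sigma,\sigma'\rangle/m$ is symmetric, and satisfies $|\tau|\le1$ and $\mathrm E\tau^2\le2/m$.

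A *prior* is a distribution $\mu$ over pairs $(x,\theta)\in[0,\infty)\times[-1,1]$. For each $j\in[h]$, independently draw $(x_j,\theta_j)\sim\mu$ and a pattern $\sigma_j$. Let $X=\sum_jx_j$ and
$$D_i(j,b)=\frac{x_j}{2X}\big(1+\theta_j\,b\,\sigma_j(i)\big).$$
If $X=0$, take any list in $\mathcal P^{\rm eq}$. For $X>0$, each $D_i$ is a distribution and $\overline D(j,b)=x_j/(2X)$. Hence
$$\Delta_\infty\le\max_j|\theta_j|,\qquad \Delta_1\ge\frac2{3X}\sum_jx_j|\theta_j|. \tag{3.1}$$

In the *Poissonized experiment*, for each $j$ we observe $\operatorname{poi}(x_j)$ independent labels $(i,b)$, each drawn with probability $(1+\theta_jb\sigma_j(i))/(2m)$. Let $P_\mu$ be the law of the sequence observed for one $j$, averaged over $(x_j,\theta_j,\sigma_j)$. The entire observation has law $P_\mu^{\,h}$.

**Lemma 3.2.** *Suppose that priors $\mu^+,\mu^-$ and a number $X_0>0$ satisfy the following.*

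1. *Under $\mu^+$ we always have $|\theta|\le\eta$, and $X\ge X_0$ with probability at least $0.98$.*
2. *Under $\mu^-$, with probability at least $0.98$, both $X\ge X_0$ and $\Delta_1>2\varepsilon$.*
3. *$hH^2(P_{\mu^+},P_{\mu^-})\le1/100$.*

*Then the task in Theorem 3.1 requires more than $X_0/400$ samples.*

*Proof.* Suppose that an algorithm uses $s\le X_0/400$ samples. Given the hidden parameters, the Poissonized observations, in random order, are $\operatorname{poi}(X)$ independent samples in the uniform sampling model. Run the algorithm on the first $s$ of them, and reject if there are too few.

If $s\ge1$ and $X\ge X_0$, Chebyshev's inequality bounds the probability of a shortage by $4/X\le0.01$. If $s=0$, there is no shortage. We therefore accept with probability at least $2/3-0.03$ under $\mu^+$, and at most $1/3+0.02$ under $\mu^-$. But the two observations are within total variation distance $0.1$, a contradiction. ∎

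Let $\mathcal E$ be the prior in which $\theta=0$ and $x$ is exponential with mean 1. It supplies the noise.

**Lemma 3.3.** *Suppose that $\mu^+$ and $\mu^-$ have the same marginal on $x$, and that $\mu^\pm\ge\omega\mathcal E$ for some $\omega>0$. For $k\ge2$ let*
$$c_k=\max_{2\le r\le k}\Big|\int e^{-x}\frac{x^k}{k!}\theta^r\,d(\mu^+-\mu^-)\Big|.$$
*Then*
$$H^2(P_{\mu^+},P_{\mu^-})\le\frac2{\omega m}\Big(\sum_{k\ge2}2^kc_k\Big)^2.$$

*Proof.* For a sequence $y=((i_1,b_1),\ldots,(i_k,b_k))$ and a set $I\subseteq[k]$, define $f_I(y)=\mathrm E_\sigma\prod_{t\in I}b_t\sigma(i_t)$. Expanding the product of the label probabilities gives
$$P_\mu(y)=(2m)^{-k}\sum_{I\subseteq[k]}f_I(y)\int e^{-x}\frac{x^k}{k!}\theta^{|I|}\,d\mu .$$
For uniform $y$ of length $k$, the functions $f_I$ are orthogonal, because the $b_t$ are independent signs. Moreover $\mathrm E_yf_I^2=\mathrm E\tau^{|I|}$, which is zero for $|I|=1$ and at most $2/m$ for $|I|\ge2$. The term $I=\emptyset$ is the same for both priors. Therefore
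$$\sum_{y\text{ of length }k}\big(P_{\mu^+}(y)-P_{\mu^-}(y)\big)^2\le(2m)^{-k}\,2^kc_k^2\cdot\frac2m$$
for $k\ge2$, and the sum is zero for $k\le1$.

Since $P_{\mathcal E}(y)=2^{-k-1}(2m)^{-k}$, we have $P_{\mu^+}(y)+P_{\mu^-}(y)\ge\omega2^{-k}(2m)^{-k}$. Thus $H^2\le\frac2{\omega m}\sum_k4^kc_k^2$, which implies the claim. ∎

### 3.2 Imitating a large deviation by small ones

The next lemma is the heart of the construction. Its bound on $x_0$ loses only the square of $\theta_0/\eta$, although it matches powers of $\theta$ up to $L$.

**Lemma 3.4.** *Let $L\ge2$ be an integer, let $a>0$ and $B=a(1+8L^2)$, and let $0<\eta\le\theta_0$. Suppose that $0<x_0\le a\eta^2/(24\theta_0^2)$. Then there is a signed measure $\nu$ on $K=[a,B]\times[-\eta,\eta]$, with $|\nu|(K)\le1$, such that*
$$\int x^{d-1}\theta^r\,d\nu=x_0^{d-1}\theta_0^r\qquad(2\le d\le L,\ \ 0\le r\le d).$$

*Proof.* Consider the space of real polynomials
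$$F(x,\theta)=\sum_{d=2}^Lx^{d-1}p_d(\theta),\qquad\deg p_d\le d .$$
We claim that $|F|\le1$ on $K$ implies $|F(x_0,\theta_0)|\le1$.

Fix $\theta\in[-\eta,\eta]$. For complex $z$ with $|z|\le a$,
$$\frac{|z-a|+|z-B|}{B-a}\le\frac{B+3a}{B-a}=1+\frac1{2L^2}\le\cosh\frac1L .$$
Lemma 2.1 gives $|F(z,\theta)|\le e$ on this disc. By Cauchy's estimate, $|p_d(\theta)|\le e\,a^{1-d}$. This holds for all $\theta\in[-\eta,\eta]$, so a second use of Lemma 2.1 gives
$$|p_d(\theta_0)|\le e\,a^{1-d}(2\theta_0/\eta)^d .$$
Set $u=2\theta_0x_0/(\eta a)$, so that $u\le\eta/(12\theta_0)\le1/12$. Then
$$|F(x_0,\theta_0)|\le\frac{2e\theta_0}\eta\sum_{d\ge2}u^{d-1}\le\frac{4e\theta_0u}\eta\le\frac e3<1,$$
as claimed.

Evaluation at $(x_0,\theta_0)$ is thus a functional of norm at most 1 on a subspace of $C(K)$. The Hahn–Banach and Riesz representation theorems provide $\nu$. ∎

### 3.3 Proof of Theorem 3.1

Set $\theta_0=2000\varepsilon\le1$. We prove a bound for each term of (1.1). The first two bounds are known [10]. We include them because they follow quickly in the form that we need.

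**The first term.** Let $\mu^+$ and $\mu^-$ be the point masses at $(x_0,0)$ and $(x_0,\theta_0)$, where $x_0=\sqrt{m/n}/(10\theta_0^2)$. The first two conditions of Lemma 3.2 hold with $X_0=hx_0$. The second moment of the likelihood ratio is
$$\mathrm E\,e^{x_0\theta_0^2\tau}=\cosh(2x_0\theta_0^2/m)^{\lfloor m/2\rfloor}\le e^{x_0^2\theta_0^4/m}\le1+\frac1{50n}.$$
Hence $hH^2\le1/100$, and we obtain $\Omega(\sqrt{mn}/\varepsilon^2)$. For $n<400$ this proves the theorem, so assume from now on that $n\ge400$.

**The priors for the other terms.** Let $0<x_0\le1$. Let $\nu$ be a signed measure of total variation at most 1, supported where $x\ge x_0$ and $|\theta|\le\eta$. Write $\nu^+,\nu^-$ for its positive and negative parts, and let $\lambda^\pm=(x_0/x)\nu^\pm$. Let $\lambda_0^\pm$ be the image of $\lambda^\pm$ under $(x,\theta)\mapsto(x,0)$. Define
$$\begin{aligned}
\mu^+&=\tfrac14\big(\delta_{(x_0,0)}+\lambda^++\lambda_0^-+x_0\mathcal E\big)+c\,\delta_{(0,0)},\\
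\mu^-&=\tfrac14\big(\delta_{(x_0,\theta_0)}+\lambda_0^++\lambda^-+x_0\mathcal E\big)+c\,\delta_{(0,0)},
\end{aligned} \tag{3.2}$$
where $c\ge1/4$ makes the total mass 1. The two priors have the same marginal on $x$, with mean at most $3x_0/4$. Under $\mu^+$ we always have $|\theta|\le\eta$.

By Chernoff's bound, with probability at least $0.99$, at least $h/8$ indices $j$ are drawn from the first atom. By Markov's inequality, $X\le75hx_0$ with probability at least $0.99$. When both events occur we have $X\ge hx_0/8$, and under $\mu^-$ inequality (3.1) gives $\Delta_1\ge\theta_0/900>2\varepsilon$.

Lemmas 3.2 and 3.3, with $\omega=x_0/4$, now give a lower bound of $\Omega(nx_0)$ whenever
$$\frac{4n}{x_0m}\Big(\sum_{k\ge2}2^kc_k\Big)^2\le\frac1{100}. \tag{3.3}$$

**The second term.** If $m>n\theta_0^4$, this term is at most the first. Otherwise take $\nu=0$ and $x_0=\frac1{10}(m/(n\theta_0^4))^{1/3}\le1/10$. Then $c_k\le x_0^k\theta_0^2/(4\,k!)$, so $\sum_k2^kc_k\le x_0^2\theta_0^2$. The left side of (3.3) is at most $0.004$, and $nx_0=\Omega(m^{1/3}n^{2/3}/\varepsilon^{4/3})$.

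**The third term.** We may assume that $\eta>0$. Set
$$L=20+\lceil\ln(2+\rho)\rceil,\qquad a=\frac1{200L},\qquad x_0=\frac{a\eta^2}{24\theta_0^2},$$
and take $\nu$ from Lemma 3.4. Note that $x_0\le a\le B\le L/20$. For $2\le r\le d$, only the components with $\theta\ne0$ contribute to the moments, and
$$\int x^d\theta^r\,d(\mu^+-\mu^-)=\frac{x_0}4\Big(\int x^{d-1}\theta^r\,d\nu-x_0^{d-1}\theta_0^r\Big).$$
Let $M_d$ be the largest absolute value of this expression over $2\le r\le d$. By Lemma 3.4, $M_d=0$ for $d\le L$. For $d>L$, using $x_0\theta_0^2\le B\eta^2$, we get
$$M_d\le\frac{x_0}4\big(B^{d-1}\eta^2+x_0^{d-1}\theta_0^2\big)\le\frac{x_0\eta^2}2\Big(\frac L{20}\Big)^d.$$

The contributing components have bounded support, so we may expand $e^{-x}$ to obtain $c_k\le\sum_{l\ge0}M_{k+l}/(k!\,l!)$. Since $d!\ge(d/e)^d$,
$$\sum_{k\ge2}2^kc_k\le\sum_{d>L}\frac{3^dM_d}{d!}\le\frac{x_0\eta^2}2\sum_{d>L}\Big(\frac{3e}{20}\Big)^d\le\frac{x_0\eta^2}2\,2^{-L}.$$
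As $x_0\le\eta^2/\varepsilon^2$, the left side of (3.3) is at most
$$\frac{nx_0\eta^4}m\,4^{-L}\le\rho\,4^{-L}<\frac1{100}.$$
The resulting bound is $\Omega(nx_0)=\Omega\big(\eta^2n/(\varepsilon^2\ln(2+\rho))\big)$. ∎

### 3.4 Lower bounds for the other models

**Corollary 3.5.** *All the lower bounds in Theorem 1.1 hold.*

*Proof.* By (2.1), $\Delta_1>2\varepsilon$ implies that the list is $\varepsilon$-far from $\mathcal P^{\rm eq}$. Theorem 3.1 therefore gives $\Omega(S(m,n))$ in all the sampling models.

For unknown weights, also apply Theorem 3.1 to $n$ distributions over $[m]$, and swap the coordinates of every sample. This preserves $\Delta_1$ and $\Delta_\infty$, and gives $\Omega(S(n,m))$.

For the query model, start with a list $(D_1,D_2)$. Form a list with $\lfloor m/2\rfloor$ copies of each, adding their average if $m$ is odd. This preserves $\eta$-equivalence. If the pair has $\Delta_1>2\varepsilon$, then the new list is at distance at least $\|D_1-D_2\|_1/3>\varepsilon$ from $\mathcal P^{\rm eq}$. Each query can be answered using at most two samples of the pair in expectation. After amplification and truncation, a $q$-query tester thus solves the case $m=2$ of Theorem 3.1 with $O(q)$ samples. ∎

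## 4 Algorithms for tolerant testing of equivalence

By (2.1) and $\Delta_2\le\Delta_\infty$, the next theorem gives the upper bound in the first item of Theorem 1.1. It also gives the second item, by swapping coordinates when $m>n$.

**Theorem 4.1.** *Fix $\gamma\in(0,1)$, and let $0<\varepsilon\le1$ and $0\le\eta\le(1-\gamma)\varepsilon$. If $m\le n$, or if the weights are known, then $O_\gamma(S(m,n))$ samples suffice to distinguish $\Delta_2\le\eta$ from $\Delta_1>\varepsilon$.*

Throughout this section $\alpha=\gamma/10$, and $C$ is a sufficiently large constant depending on $\gamma$. We draw Poisson numbers of samples. Truncating these at a constant multiple of their means adds an arbitrarily small constant to the error probability.

### 4.1 Estimating a marginal

Let $p_j$ be the conditional distribution of $i$ given $j$ under $Q$, so that $\sum_j\overline D(j)p_j=w$. Draw $\operatorname{poi}(s)$ samples, and let $v_i$ be the number with first coordinate $i$, divided by $s$. Set
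$$u_i=v_i+\alpha/m,\qquad\langle f,f'\rangle_u=\sum_if_if'_i/u_i,$$
and let $\|\cdot\|_u$ be the corresponding norm.

**Lemma 4.2.** *If $s\ge Cm/\varepsilon^2$, then with probability at least $0.94$,*
$$\|v-w\|_1\le\alpha\varepsilon\qquad\text{and}\qquad\sum_j\overline D(j)\|p_j-v\|_u^2\le(1+\alpha)\Delta_2^2+\frac{100m}s .$$
*In this event $\sum_iu_i\le1+2\alpha$.*

*Proof.* We have $\mathrm E\|v-w\|_1\le\sqrt{m/s}$, so the first inequality fails with probability at most $0.02$.

For $N\sim\operatorname{poi}(\lambda)$ with $\lambda>0$, direct summation gives
$$\mathrm E\frac{(N-\lambda)^2}{N+1}=\Big(1+\frac1\lambda\Big)\Pr[N\ge2]\le2 .$$
Since $\alpha s/m\ge1$, it follows that $\mathrm E[(v_i-w_i)^2/u_i]\le2/s$. Hence
$$\mathrm E\|v-w\|_u^2\le\frac{2m}s,\qquad \mathrm E\frac{|v_i-w_i|}{u_i}\le\sqrt{\frac{2m}{\alpha s}} .$$

Let $\xi_i=\sum_j\overline D(j)(p_j(i)-w_i)^2/w_i$, so that $\sum_i\xi_i=\Delta_2^2$. Because $w$ is the mean of the $p_j$,
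$$\sum_j\overline D(j)\|p_j-v\|_u^2=\sum_i\xi_i\frac{w_i}{u_i}+\|w-v\|_u^2\le\Delta_2^2+\sum_i\xi_i\frac{|v_i-w_i|}{u_i}+\|w-v\|_u^2 .$$
Apply Markov's inequality to each of the last two terms, with failure probability $0.02$. ∎

### 4.2 A reweighted collision statistic

Chan, Diakonikolas, Valiant and Valiant [6] normalize the contribution of an element by its observed count. This gives reduced weight to elements whose expected count is below 1. We move that boundary down to about $1/L$, using alternating coefficients in the spirit of the smoothed Good–Toulmin estimators of [15]. For real $L\ge1$ let
$$g(k)=1-\frac{2\,k!\,(-4L)^k}{(2k+2)!},\qquad\psi(x)=\mathrm E\,g(\operatorname{poi}(x)),\qquad A=2e^{4L}.$$

**Lemma 4.3.** *We have $g(0)=0$, $(k+1)|g(k)-1|\le A/2$ and $|g(k)|\le A$. For all $x\ge0$,*
$$\frac{Lx}{3+Lx}\le\psi(x)\le1 .$$

*Proof.* The bounds on $g$ follow from $(k+1)|g(k)-1|\le(4L)^k/(k+1)!$. With $y=\sqrt{Lx}$, the Taylor series of $\sin^2y$ gives
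$$\psi(x)=1-e^{-x}\frac{\sin^2y}{y^2}.$$
It remains to check that $\sin^2y/y^2\le1/(1+y^2/3)$. For $y^2\ge3/2$ this follows from $\sin^2y\le1$. For $y^2\le3/2$, Taylor's bound gives
$$\Big(1+\frac{y^2}3\Big)\frac{\sin^2y}{y^2}\le\Big(1+\frac{y^2}3\Big)\Big(1-\frac{y^2}3+\frac{2y^4}{45}\Big)=1-\frac{y^4}{15}+\frac{2y^6}{135}\le1 .\qquad∎$$

Fix $v$, and draw $\operatorname{poi}(s)$ fresh samples. Suppose that element $j$ appears $k\ge2$ times, with first coordinates $i_1,\ldots,i_k$. Writing $\mathbf e_i$ for the unit vectors, set
$$Z_j=\frac{g(k-1)}{k-1}\sum_{a\ne b}\langle\mathbf e_{i_a}-v,\ \mathbf e_{i_b}-v\rangle_u , \tag{4.1}$$
where the sum is over ordered pairs. Set $Z_j=0$ if $k\le1$, and let $Z=\sum_jZ_j$.

**Lemma 4.4.** *Let $x_j=s\overline D(j)$ and $\chi_j=\|p_j-v\|_u^2$. If $\|v\|_1\le2$, then*
$$\mathrm EZ=\sum_jx_j\psi(x_j)\chi_j,\qquad\operatorname{Var}Z\le A^2m\Big(8\min\{n,s\}+\frac{72}\alpha\mathrm EZ\Big).$$

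*Proof.* The $Z_j$ are independent, so fix $j$ and drop the subscript from $x_j,p_j,\chi_j$. We have $\mathrm E[Z_j\mid k]=kg(k-1)\chi$, read as zero for $k=0$. Averaging over $k\sim\operatorname{poi}(x)$ gives $x\psi(x)\chi$.

Let $\phi$ and $\Sigma$ be the mean and covariance of the vector $(\mathbf e_i-v)/\sqrt u$ for $i\sim p$, with division taken coordinatewise. Then $\|\phi\|_2^2=\chi$ and $0\preceq\Sigma\preceq\operatorname{diag}(p(i)/u_i)$. Hence
$$\phi^{\mathsf T}\Sigma\phi\le\frac{m\chi}\alpha,\qquad\operatorname{tr}\Sigma^2\le\sum_i\frac{p(i)^2}{u_i^2}\le2m+\frac{2m\chi}\alpha .$$
Centering each vector shows that the sum in (4.1) has conditional variance
$$4k(k-1)^2\phi^{\mathsf T}\Sigma\phi+2k(k-1)\operatorname{tr}\Sigma^2 .$$
Thus $\operatorname{Var}[Z_j\mid k]\le8A^2m(1+k\chi/\alpha)\mathbf 1_{k\ge2}$, and
$$\mathrm E\operatorname{Var}[Z_j\mid k]\le8A^2m\Big(\min\{1,x\}+\frac\chi\alpha\min\{x,x^2\}\Big).$$

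Next we show that $\operatorname{Var}[kg(k-1)]\le2A^2\min\{x,x^2\}$. For $x\le1$, this follows from $\mathrm E[k^2\mathbf 1_{k\ge2}]\le2x^2$. For $x\ge1$, it follows from $|kg(k-1)-k|\le A/2$. Since $\chi\le5m/\alpha$, we obtain
$$\operatorname{Var}\mathrm E[Z_j\mid k]\le10A^2\frac m\alpha\,\chi\min\{x,x^2\}.$$
Finally, $\min\{x,x^2\}\le4x\psi(x)$ by Lemma 4.3. Summing over $j$ proves the lemma. ∎

### 4.3 Proof of Theorem 4.1

**The case $m\le n$.** We use Algorithm 1, which does not need the weights.

> **Multiplicative-Tolerance-Test**
>
> 1. Set $s=C\cdot S(m,n)$, $\ L=1+\frac1{32}\ln(2+\rho)$ and $\Lambda=\varepsilon^2s^2/(s+3n/L)$.
> 2. Compute $v$ and $u$ from $\operatorname{poi}(s)$ samples.
> 3. Compute $Z$ from $\operatorname{poi}(s)$ fresh samples.
> 4. If $Z>(1-5\alpha)\Lambda$ then REJECT, otherwise ACCEPT.

Algorithm 1: The tester for $m\le n$.

We first show that, for an absolute constant $c>0$,
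$$\Lambda\ge c\sqrt C\,A^2\sqrt{m\min\{n,s\}}\ge c\sqrt C\,A^2m . \tag{4.2}$$
The second inequality holds because $m\le\min\{n,s\}$. For the first, note that $A^2=4e^8(2+\rho)^{1/4}$ and $\Lambda\ge\frac14\varepsilon^2s\min\{1,s/n\}$. Let $S_1,S_2$ be the first two terms of (1.1). The third term equals $S_2\rho^{1/3}/\ln(2+\rho)$.

- If $s\le n$, then $\Lambda/\sqrt{ms}\ge\frac14(s/S_2)^{3/2}$. Here $s/S_2\ge C(1+\rho^{1/3}/\ln(2+\rho))=\Omega(C(2+\rho)^{1/6})$.
- If $s>n$, then $\Lambda/\sqrt{mn}\ge s/(4S_1)$. The ratio $s/S_1$ is at least $C$, and also at least $n/S_1\ge\sqrt\rho$. It is therefore at least $\sqrt C\max\{1,\rho\}^{1/4}$.

This proves (4.2). Now condition on the event of Lemma 4.2.

Suppose that $\Delta_2\le\eta$. The third term of (1.1) ensures that
$$\frac{\eta^2s}\Lambda=\frac{\eta^2}{\varepsilon^2}+\frac{3\eta^2n}{\varepsilon^2sL}\le1-9\alpha .$$
Using $\psi\le1$, Lemma 4.2 and (4.2), we get
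$$\mathrm EZ\le(1+\alpha)\eta^2s+100m\le(1-7\alpha)\Lambda .$$

Suppose instead that $\Delta_1>\varepsilon$. Then $\sum_jx_j\|p_j-v\|_1\ge(1-\alpha)\varepsilon s$. Also $\|p_j-v\|_1^2\le(1+2\alpha)\chi_j$. By the Cauchy–Schwarz inequality and Lemma 4.3,
$$\frac{(1-\alpha)^2}{1+2\alpha}\varepsilon^2s^2\le\Big(\sum_jx_j\sqrt{\chi_j}\Big)^2\le\mathrm EZ\sum_{j:\,x_j>0}\frac{x_j}{\psi(x_j)}\le\Big(s+\frac{3n}L\Big)\mathrm EZ .$$
Hence $\mathrm EZ\ge(1-4\alpha)\Lambda$.

In both cases $\mathrm EZ$ lies on the correct side of the threshold, by a margin of at least $\alpha\max\{\Lambda,\mathrm EZ\}$. By Lemma 4.4 and (4.2), the variance is $O_\gamma(C^{-1/2})\max\{\Lambda,\mathrm EZ\}^2$. Chebyshev's inequality completes this case.

**The case $m>n$, with known weights.** Here we can afford to learn $\overline D$, as in [13], and then use the statistic of [1]. Let $s=C\sqrt{mn}/\varepsilon^2$. Apply Lemma 4.2 with the coordinates swapped, obtaining an estimate $v$ of $\overline D$ and $u_j=v_j+\alpha/n$, and condition on its event. Set $r_{ij}=w_iv_j$ and $r'_{ij}=(w_i+\alpha/m)u_j$. From fresh counts $N_{ij}\sim\operatorname{poi}(sQ(i,j))$, compute
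$$Z=\sum_{i,j}\frac{(N_{ij}-sr_{ij})^2-N_{ij}}{sr'_{ij}},\qquad\text{so that}\qquad\mathrm EZ=s\sum_{i,j}\frac{(Q(i,j)-r_{ij})^2}{r'_{ij}} .$$

If $\Delta_2\le\eta$, then
$$\mathrm EZ\le s\sum_iw_i\|D_i-v\|_u^2\le(1+\alpha)\eta^2s+100n\le(1-8\alpha)\varepsilon^2s .$$
If $\Delta_1>\varepsilon$, the Cauchy–Schwarz inequality gives
$$\mathrm EZ\ge\frac{(1-\alpha)^2\varepsilon^2s}{(1+\alpha)(1+2\alpha)}\ge(1-5\alpha)\varepsilon^2s .$$

For $N\sim\operatorname{poi}(\lambda)$, the variance of $(N-t)^2-N$ is $2\lambda^2+4\lambda(\lambda-t)^2$. Hence $\operatorname{Var}Z\le2G+4\sqrt G\,\mathrm EZ$, where
$$G=\sum_{i,j}\Big(\frac{Q(i,j)}{r'_{ij}}\Big)^2\le2mn+\frac{2mn}{\alpha^2s}\mathrm EZ\le\frac{4\max\{\varepsilon^2s,\mathrm EZ\}^2}{\alpha^2C^2}.$$
By Chebyshev's inequality, it suffices to reject when $Z>(1-6\alpha)\varepsilon^2s$. ∎

### 4.4 An algorithm for the query model

The reduction to pairs below follows the approach of [10]. It completes the proof of Theorem 1.1.

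**Theorem 4.5.** *For $0<\varepsilon\le1$ and $0\le\eta\le\varepsilon/2$, there is an $(\eta,\varepsilon)$-tester that makes $O(S(2,n))$ queries.*

*Proof.* We can sample $\overline D$ by querying a uniform index. Let $d_i=\|D_i-\overline D\|_1$. The list $(D_i,\overline D)$ has $\Delta_1=d_i/2$. If $\mathcal D$ is $\eta$-equivalent, this list has $\Delta_\infty\le\eta/(2-\eta)\le2\eta/3$.

Let $\varepsilon_l=\frac34\,2^l\varepsilon$. For each $l\ge0$ with $\varepsilon_l<2$, choose $\lceil50\cdot2^{5l/4}\rceil$ uniform indices $i$. Test each pair $(D_i,\overline D)$ by Theorem 4.1, with parameters $(2\eta/3,\varepsilon_l/2)$ and $\gamma=1/9$, amplified to error probability $4^{-l}/5000$. Reject if any test rejects. The error probabilities sum to less than $0.03$, which proves completeness.

If $\mathcal D$ is $\varepsilon$-far from $\mathcal P^{\rm eq}$, then
$$\varepsilon<\mathrm E_id_i\le\tfrac34\varepsilon+\sum_{l\ge0}\varepsilon_l\Pr_i[d_i>\varepsilon_l].$$
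Since $\sum_l2^{-l/4}<7$, some $l$ satisfies $\Pr_i[d_i>\varepsilon_l]>2^{-5l/4}/21$. At that level we choose such an index with probability at least $0.9$, which proves soundness.

At level $l$, the value of $\rho$ changes by a factor of $\Theta(4^{-l})$, so $\ln(2+\rho)$ decreases by a factor of at most $O(l+1)$. An unamplified test thus costs $O(2^{-4l/3}S(2,n))$. The total cost is
$$O(S(2,n))\sum_l(l+1)2^{5l/4-4l/3}=O(S(2,n)).\qquad∎$$

## 5 Testing $\eta$-equivalence in the uniform sampling model

In this section $k$, $\eta\in(0,1/2]$ and $\varepsilon>0$ are fixed, and implied constants may depend on them. Moment matching was used for a related purpose in the study of similar means [14].

We first record two facts about $\beta_k$. Substituting $y=\cosh t$ gives $\beta_k=\max_t(\cosh t-1)/\cosh^2(kt)$. The choice $t=1/k$ and the inequality $\cosh t-1\le(\cosh kt-1)/k^2$ show that
$$\frac1{5k^2}\le\beta_k\le\frac1{4k^2}. \tag{5.1}$$
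Also, the maximum is attained at some $y^*\in(1,2]$. Indeed, $T_k(y)/y$ is nondecreasing for $y\ge1$, and $(y-1)/y^2$ is decreasing for $y\ge2$.

### 5.1 The lower bound

**Lemma 5.1.** *Let $k\ge1$ and $\varepsilon<\beta_k\eta$. For $n\ge2$ and sufficiently large $m$, distinguishing $V_\eta=0$ from $V_\eta>\varepsilon$ requires $\Omega((mn)^{1-1/(2k+2)})$ samples.*

*Proof.* Let $y_t=\cos(t\pi/(2k))$ for $0\le t\le2k$. Lagrange interpolation gives numbers $\ell_t$, of sign $(-1)^t$, such that $\sum_t\ell_tF(y_t)=F(y^*)$ for every polynomial $F$ of degree at most $2k$. Taking $F=T_k^2$ and $F=1$ yields
$$\sum_{t\text{ even}}\ell_t=1+\sum_{t\text{ odd}}|\ell_t|=T_k(y^*)^2=:\Gamma .$$
Let $Y^+$ equal $y_t$ with probability $\ell_t/\Gamma$ for even $t$. Let $Y^-$ equal $y_t$ with probability $|\ell_t|/\Gamma$ for odd $t$, and equal $y^*$ with probability $1/\Gamma$. Multiply each by an independent uniform sign. The resulting variables have the same first $2k+1$ moments. Moreover $|Y^+|\le1$, $|Y^-|\le2$ and $\mathrm E(|Y^-|-1)_+=\beta_k$.

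Let $n'=2\lfloor n/2\rfloor$, and divide $[2\lfloor m/2\rfloor]\times[n']$ into consecutive $2\times2$ blocks. In each block use an independent copy $Y$ of $Y^+$ (respectively $Y^-$), and set
$$D_i(j)=\frac{1+(-1)^{i+j}\eta Y}{n'} .$$
If $m$ is odd, let $D_m$ be uniform on $[n']$. In both cases $\overline D$ is uniform on $[n']$. The first list always has $V_\eta=0$. By the law of large numbers, the second has $V_\eta>\varepsilon$ with probability at least $0.99$ for large $m$.

Every block has probability $4/(mn')$, whatever its value of $Y$. Condition on the block in which each sample falls. If a block contains at most $2k+1$ samples, then the probability of any assignment of them to its cells is a polynomial in $Y$ of degree at most $2k+1$. Its expectation is therefore the same in the two experiments.

So with $s$ samples, the total variation distance is at most the probability that some block contains at least $2k+2$ of them. This is at most $\frac{mn'}4\big(\frac{4s}{mn'}\big)^{2k+2}$, and the lemma follows. ∎

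### 5.2 The algorithm

**Lemma 5.2.** *Let $k\ge1$ and $\varepsilon>\beta_k\eta$. Then $O((mn)^{1-1/(2k)}+n)$ samples suffice to distinguish $V_\eta=0$ from $V_\eta>\varepsilon$.*

*Proof.* Let $F(r)=T_k((r-1)/\eta)^2=\sum_{l=0}^{2k}a_lr^l$. Then $F\le1$ on $[1-\eta,1+\eta]$, and for all $r\ge0$,
$$F(r)\ge\frac{(|r-1|-\eta)_+}{\beta_k\eta},\qquad(1+r)^{2k}=O(1+F(r)). \tag{5.2}$$
Write $\varepsilon=(1+4\alpha)\beta_k\eta$, and let $\kappa=\alpha\beta_k\eta/2$. Take $s=\lceil C((mn)^{1-1/(2k)}+n)\rceil$ samples, for a large constant $C$. Let $N_{ij}$ be the counts, let $N_j=\sum_iN_{ij}$, and let $J=\{j:N_j\ge\kappa s/n\}$. Every $j\in J$ has $N_j\ge4k$. With $(N)_l$ denoting the falling factorial, we reject if
$$Z=\sum_{j\in J}\frac{N_j}{sm}\sum_i\sum_{l=0}^{2k}a_lm^l\frac{(N_{ij})_l}{(N_j)_l}$$
exceeds $1+\alpha$.

Condition on all the $N_j$. Since $p_j(i)=R(i,j)/m$, the conditional mean of $Z$ is
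$$M=\sum_{j\in J}\frac{N_j}{sm}\sum_iF(R(i,j)).$$
If $V_\eta=0$, then $M\le1$.

Suppose that $V_\eta>\varepsilon$, and let $V^{(j)}=\frac1m\sum_i(|R(i,j)-1|-\eta)_+\in[0,2]$. The sum $\sum_jN_jV^{(j)}/s$ is an average of $s$ independent variables with mean $V_\eta$. With probability at least $0.95$, it is therefore at least $\varepsilon-2\kappa$. Discarding the elements outside $J$ removes at most $2\kappa$. By (5.2), we then have $M\ge1+2\alpha$.

It remains to bound the conditional variance. For $l\ge1$, the quantity $\sum_i(N_{ij})_l/(N_j)_l$ is the fraction of $l$-subsets of the samples of $j$ whose first coordinates all agree. Disjoint subsets give independent indicators. Two subsets that share $t\ge1$ samples give covariance at most $\sum_ip_j(i)^{2l-t}$, and such pairs form an $O(N_j^{-t})$ fraction of all pairs. Different elements $j$ are conditionally independent, so
$$\operatorname{Var}Z\le O(1)\sum_{t=1}^{2k}\sum_{j\in J}\sum_i\Big(\frac{N_j}{sm}\Big)^2\Big(\frac m{N_j}\Big)^t(1+R(i,j))^{4k-t}.$$
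The summand equals $\omega_{ij}^{\,2-t/(2k)}\zeta_j^{\,t}$, where
$$\omega_{ij}=\frac{N_j}{sm}(1+R(i,j))^{2k},\qquad\zeta_j=\Big(\frac m{N_j}\Big)^{1-1/(2k)}s^{-1/(2k)}=O(1/C).$$
By (5.2), $\sum_{j\in J}\sum_i\omega_{ij}=O(1+M)$. The exponent of $\omega_{ij}$ lies in $[1,2]$, so $\operatorname{Var}Z=O((1+M)^2/C)$. In both cases $M$ is at distance $\Omega(1+M)$ from the threshold, and Chebyshev's inequality applies. ∎

*Proof of Theorem 1.2.* Apply Lemma 5.1 with $k-1$ and Lemma 5.2 with $k$. For the last assertion, note that $\Delta_1>2\eta$ implies $V_\eta\ge\Delta_1-\eta>\varepsilon$. Theorem 3.1, with both parameters equal to $\eta$, then gives $\Omega(n/\log n)$. ∎

### 5.3 Violation and distance

Finally, we relate the violation to the usual distance. Let $\mathcal P^\eta$ be the set of $\eta$-equivalent lists.

**Lemma 5.3.** *For $0<\eta\le1$ and every list $\mathcal D$,*
$$V_\eta(\mathcal D)/3\le\operatorname{dist}(\mathcal D,\mathcal P^\eta)\le13\,V_\eta(\mathcal D).$$

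*Proof.* Moving a list by distance $d$ moves its average by at most $d$. It therefore changes $V_\eta$ by at most $(2+\eta)d$, which gives the first inequality.

For the second, take expectations over independent $i$ and $j$, with $i$ uniform and $j\sim\overline D$. The matrix $W=(R-1)/\eta$ has zero row and column means. Let $Y$ be $W$ truncated to $[-1,1]$, and let $\delta=\mathrm E|W-Y|=V_\eta/\eta$. The row means $a_i$ and column means $b_j$ of $Y$ satisfy $\mathrm E|a_i|\le\delta$ and $\mathrm E|b_j|\le\delta$.

Set $f_i=1-|a_i|$, $g_j=1-|b_j|$ and $Y'_{ij}=f_ig_jY_{ij}$. The row and column means of $Y'$ satisfy
$$|a_i'|\le f_i(1-f_i)+\delta,\qquad|b_j'|\le g_j(1-g_j)+\delta .$$
In particular, each of $\mathrm E|a'_i|$, $\mathrm E|b'_j|$ and $|\mathrm EY'|$ is at most $2\delta$. The matrix $Y''_{ij}=Y'_{ij}-a'_i-b'_j+\mathrm EY'$ has zero row and column means. Its entries have absolute value at most $1+4\delta$, because
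$$fg+f(1-f)+g(1-g)=1-\tfrac12\big((1-f)^2+(1-g)^2+(f-g)^2\big)\le1 .$$

Let $Y^*=Y''/(1+4\delta)$. Adding the changes made in the four steps gives $\mathrm E|W-Y^*|\le\delta+2\delta+6\delta+4\delta=13\delta$. The list $D_i^*(j)=\overline D(j)(1+\eta Y^*_{ij})$ is thus $\eta$-equivalent and within distance $13\eta\delta=13V_\eta$ of $\mathcal D$. ∎

**Corollary 5.4.** *Fix $0<\varepsilon\le\eta\le1/2$. For $n\ge2$ and sufficiently large $m$, testing $\mathcal P^\eta$ with distance parameter $\varepsilon$ in the uniform sampling model requires $\Omega\big((mn)^{1-4\sqrt{\varepsilon/\eta}}\big)$ samples, and $O\big((mn)^{1-\frac16\sqrt{\varepsilon/\eta}}+n\big)$ samples suffice.*

*Proof.* We use Lemma 5.3 and (5.1). For the upper bound, apply Lemma 5.2 with violation $\varepsilon/13$ and $k=\lceil2\sqrt{\eta/\varepsilon}\rceil$. For the lower bound, apply Lemma 5.1 with violation $3\varepsilon$ and the largest $k\ge1$ such that $15k^2\varepsilon<\eta$. If there is no such $k$, the stated lower bound is trivial. ∎
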